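# Which Instruments Let Contrastive Learning Recover Causal Features?

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive instrumental variable (IV) regression learns latent features of a high-dimensional treatment by matching it to the instrument. Extrapolation with control functions requires these features up to an affine map. The critic of the InfoIV method, however, is linear in the instrument, and is generally misspecified even for a linear Gaussian first stage. We ask for which instrument distributions affine recovery holds nevertheless. With $d$ instruments and $d$ latent features, we prove a zero–one law: an instrument distribution works for every first stage or for almost none. It works for every first stage if and only if it has exactly $d+1$ support points, or it is Gaussian and the loss uses either one or infinitely many negative samples. For infinitely many negatives we also study the exceptions. A bounded instrument works precisely when it lies on an ellipsoid matched to the first stage, and non-Gaussian solutions branch off the Gaussian at every positive integer signal-to-noise ratio.

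## 1 Introduction

IV regression estimates the effect of a confounded treatment $X$ on an outcome $Y$ with the help of an instrument $A$. Suppose that $X=g_0(Z)$ is a nonlinear mixture of latent features $Z$. Saengkyongam et al. (2024) show that, for a linear first stage, recovering $Z$ up to an affine map suffices to extrapolate to unseen interventions on $A$. InfoIV (Anonymous, n.d.) seeks such a representation by minimizing InfoNCE (van den Oord et al., 2018) with the critic $\phi(x)^\top Wa$, in which the instrument enters without an encoder of its own.

Standard identifiability proofs equate the optimal critic with a log density ratio (Hyvärinen et al., 2019; Khemakhem et al., 2020; Zimmermann et al., 2021). So do Theorem 4.1 and Corollary 4.4 of the InfoIV paper. For a linear Gaussian first stage, that ratio contains a term quadratic in $a$, which a bilinear critic generally cannot represent. Matthes et al. (2023) show that a learned offset absorbs terms of this kind, and note that omitting it places an implicit assumption on the marginal. But a misspecified critic may still produce an affine encoder. Since an experimenter often chooses the distribution of the instrument, we ask: *for which instrument distributions does the unmodified loss recover the features?*

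The closest converse result we know is due to Klindt et al. (2026), who single out the Gaussian among independent latents for the LeJEPA objective; see Nicollier et al. (2026) for other geometries. Dai et al. (2026) show that a misspecified InfoNCE minimizer can depend on the number of negatives. Our question is also related to the search for priors with linear Bayes estimators (Diaconis & Ylvisaker, 1979). There, Akyol et al. (2012) obtain Gaussianity from linearity at several noise levels, and Barnes et al. (2023) find periodically modulated Gaussian solutions for $L^p$ losses with $p>2$. In our problem the loss itself depends on the prior through the negatives, so the equation for the prior is nonlinear.

The *key idea* is to vary the first stage. Affine recovery forces low-order posterior moments to be rational functions of the posterior variances. We show that the poles and growth of these functions are incompatible, except in two cases. No density or independence assumption on the instrument is needed.

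Sections 2 and 3 introduce the loss and the model. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The longer proofs are in Appendix A.

## 2 Contrastive Instrumental Variable Regression

Let $(X,A_0)$ be an observation, and let $A_1,\dots,A_n$ be independent negatives drawn from the law $P$ of the instrument. We absorb the sign and temperature into $W$ and, as usual, include the positive sample in the denominator. Up to a constant, the InfoIV loss is

$$\mathcal L_n(\phi,W)=\mathbb E\big[\Lambda(W^\top\phi(X),A_0)-\phi(X)^\top WA_0\big],\qquad \Lambda(\theta,a)=\mathbb E\log\frac{e^{\theta\cdot a}+\sum_{j=1}^ne^{\theta\cdot A_j}}{n+1}.$$

For $n=\infty$ we take the usual limit, $\Lambda(\theta,a)=K(\theta):=\log\mathbb E e^{\theta\cdot A}$. We minimize over all measurable encoders $\phi$ with values in $\mathbb R^d$ and all $W\in\mathbb R^{d\times d}$. Throughout,

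$$\alpha=\frac1{n+1},\qquad\bar\alpha=1-\alpha,\qquad\psi_\theta(a)=a-\nabla_\theta\Lambda(\theta,a),$$

with $\alpha=0$ for $n=\infty$.

## 3 Data Generative Process

We use the model of InfoIV's extrapolation result, with as many instruments as latent features:

$$Z:=M_0A+V,\qquad X:=g_0(Z),\qquad V\sim\mathcal N(0,\Sigma)\ \text{independent of }A.$$

Here $M_0,\Sigma\in\mathbb R^{d\times d}$ are invertible, and $g_0$ is Borel and injective. The outcome plays no role in learning the representation.

**Assumption 3.1.** $P$ has finite sixth moments and a nonsingular covariance.

An invertible affine change of $A$ can be absorbed into $W$, $M_0$ and $g_0$. We therefore take $\mathbb EA=0$ and $\operatorname{Cov}A=I$. The posterior of the instrument is

$$P(da\mid Z=z)\propto e^{\eta\cdot a-a^\top Ga/2}P(da),\qquad \eta=M_0^\top\Sigma^{-1}z,\quad G=M_0^\top\Sigma^{-1}M_0 .$$

The first stage thus enters through the signal-to-noise matrix $G$, which can be any positive definite matrix.

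**Definition 3.2 (Exact Instrument).** $P$ is *exact at $G$* if, for every minimizer $(\phi^*,W^*)$ of $\mathcal L_n$, the map $\phi^*\circ g_0$ agrees almost everywhere with an invertible affine map.

### 3.1 The Centered Posterior

In a minimal exponential family with natural parameter space $\mathbb R^d$, the mean map is a bijection onto the interior of the convex hull of the support (Brown, 1986, Theorem 3.6). Hence exactly one posterior,

$$Q_G(da)\propto e^{c_G\cdot a-a^\top Ga/2}P(da),$$

has mean zero. Let $S_G$ be its covariance, and put $B_G=\alpha I+\bar\alpha S_G^{-1}$. By the implicit function theorem, $c_G$, $S_G$ and $B_G$ are real-analytic in $G$. We often drop the subscript.

**Lemma 3.3.** *$P$ is exact at $G$ if and only if*

$$\mathbb E_Q\big[e^{\theta^\top BA}\,\psi_\theta(A)\big]=0\qquad\text{for all }\theta\in\mathbb R^d.\tag{1}$$

*For $n=\infty$, condition (1) includes the finiteness of $K$ on $\mathbb R^d$.*

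*Proof.* The conditional risk $\theta\mapsto\mathbb E[\Lambda(\theta,A_0)-\theta\cdot A_0\mid\eta]$ is lower semicontinuous and strictly convex where finite. It is also coercive. For finite $n$ it exceeds $\mathbb E[(\theta\cdot(A_1-A_0))_+\mid\eta]-\log(n+1)$. For $n=\infty$, coercivity holds because the posterior mean is interior to the convex hull of the support. So there is a unique minimizer $\theta^*(\eta)$.

The loss is bounded below, by $-\log(n+1)$ or by minus the mutual information of $A$ and $Z$. Its minimizers are therefore the pairs with $W^\top\phi(X)=\theta^*(\eta)$ almost surely. Thus exactness means that $\theta^*$ is almost everywhere an invertible affine map.

Write the inverse of such a map as $\eta=c+B'\theta$. For $n=\infty$, the convex function $K$ is then finite on a dense set, hence everywhere. By continuity, the first-order condition $\mathbb E[\psi_\theta(A_0)\mid\eta=c+B'\theta]=0$ holds for all $\theta$. Since $\psi_0(a)=\bar\alpha a$, we get $c=c_G$. Since $\nabla_\theta^2\Lambda(0,a)=\bar\alpha(\alpha aa^\top+\bar\alpha I)$, differentiating at zero gives $SB'=\alpha S+\bar\alpha I$. So $B'=B$ and (1) holds. The converse follows from convexity. □

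## 4 Exact Instruments

### 4.1 A Zero–One Law

The first stage involves latent variables and is unknown when the instrument is chosen. We therefore look for distributions that are exact regardless of $G$.

**Theorem 4.1.** *Let $1\le n\le\infty$. Under Assumption 3.1, $P$ is exact at every $G$ if and only if*

1. *$P$ has exactly $d+1$ support points, or*
2. *$P$ is Gaussian and $n\in\{1,\infty\}$.*

*In every other case, the matrices $G$ at which $P$ is exact lie in the zero set of a nonzero real-analytic function, and so form a Lebesgue null set. If $P$ is Gaussian and $2\le n<\infty$, there are no such matrices.*

*Proof of sufficiency.* Suppose that $a^\top Ga$ agrees with an affine function on the support. Equivalently, the support lies on a *$G$-ellipsoid* $\{a:(a-a_*)^\top G(a-a_*)=r^2\}$. Then $Q=P$ and $B=I$. For $n=\infty$, (1) is the formula for $\nabla K$. For finite $n$, let $\bar A=\sum_{j=0}^ne^{\theta\cdot A_j}A_j/\sum_{j=0}^ne^{\theta\cdot A_j}$. By exchangeability, the left side of (1) is $\alpha\,\mathbb E\sum_je^{\theta\cdot A_j}(A_j-\bar A)=0$. Every function on $d+1$ affinely independent points is affine, so this covers case 1.

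Now let $P=\mathcal N(0,I)$. Tilting $Q$ by $B\theta$ gives $A_0\sim\mathcal N((\alpha S+\bar\alpha I)\theta,S)$. For $n=\infty$ its mean is $\theta=\nabla K(\theta)$, as required. For $n=1$, the difference $D=A_0-A_1$ has law $\mathcal N(\tfrac12(S+I)\theta,S+I)$. Its density is $e^{\theta\cdot D/2}$ times an even function. Hence $\mathbb E[D/(1+e^{\theta\cdot D})]$ is the integral of an odd function, and its vanishing is (1). □

The remaining claims are proved in Appendix A.4.

*Remark 4.2.* In case 1 the critic is well specified. In case 2 it is misspecified for every $G$, yet the encoder is exact. The variability condition of InfoIV asks for at least $d+1$ affinely independent instrument values. With any finite number $n\ge2$ of negatives, generic exact recovery also requires at most $d+1$ values.

### 4.2 Exceptional First Stages

For infinitely many negatives, a single exact first stage already constrains $P$ strongly. Here $B=S^{-1}$, so its eigenvalues are ratios of prior to posterior variance.

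**Theorem 4.3.** *Let $n=\infty$ and let $P$ be exact at $G$. Then the projections of $A$ onto the eigenspaces of $B$ are independent, and $G$ is block diagonal with respect to these spaces. Every eigenvalue $\beta$ is at least one, and the corresponding projection is*

1. *supported on a $G$-ellipsoid in its eigenspace if $\beta=1$;*
2. *unbounded if $\beta>1$;*
3. *Gaussian if $\beta$ is irrational.*

*In particular, a bounded instrument is exact at $G$ if and only if it lies on a $G$-ellipsoid.*

The arithmetic condition cannot be dropped. We state the next result without standardizing $A$.

**Theorem 4.4.** *Let $n=\infty$, $d=1$, and $Z=A+V$ with $\operatorname{Var}V=1/(\beta-1)$ for an integer $\beta\ge2$. There are nonconstant, continuous, periodic functions $f>0$, arbitrarily close to $1$ uniformly, such that the instrument with density proportional to $e^{-a^2/2}f(a)$ is exact, with variance ratio $\beta$.*

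## 5 Examples

We illustrate the results for $n=\infty$.

**Factorial designs.** An instrument uniform on $\{-1,1\}^d$ is exact if and only if $G$ is diagonal. That is, its coordinates must shift $Z$ in directions that are orthogonal after whitening $V$.

**Uniform instruments.** A bounded instrument with a density is never exact, so the affine guarantee stated for InfoIV does not hold in general. The learned map is

$$\theta^*=(\nabla K)^{-1}\big(\mathbb E[A\mid Z]\big).$$

It is injective in $Z$, so no information is lost. What is lost is the linear first stage on which extrapolation relies. Indeed, if $\mathbb E[\phi^*(X)\mid A]$ were affine, completeness of the Gaussian location family would force $\phi^*\circ g_0$ to be affine.

## 6 Discussion and Conclusion

We determined, for every number of negatives, which instruments make the InfoIV loss exact for generic linear Gaussian first stages. The list is short, which argues for adding a learned offset $b(a)$ to the critic, as in Matthes et al. (2023). Our results concern exact recovery and are compatible with good approximate recovery in experiments.

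Two questions remain open. First, we have not fully described the exceptional null set. In particular, we do not know whether non-integer rational $\beta$ admit non-Gaussian solutions. Second, the InfoIV simulations use more instruments than latent features. Our results then apply to $M_0A$ if the rows of $W$ are restricted to the row space of $M_0$, but they do not cover an unrestricted $W$.

## References

E. Akyol, K. Viswanatha, and K. Rose. On conditions for linearity of optimal estimation. *IEEE Transactions on Information Theory*, 2012.

Anonymous. Contrastive learning recovers causal features for instrumental variable regression. Manuscript under review, n.d.

L. P. Barnes, A. Dytso, J. Liu, and H. V. Poor. $L^1$ estimation: On the optimality of linear estimators. arXiv:2309.09129, 2023.

L. D. Brown. *Fundamentals of Statistical Exponential Families*. IMS, 1986.

M. G. Crandall and P. H. Rabinowitz. Bifurcation from simple eigenvalues. *Journal of Functional Analysis*, 8:321–340, 1971.

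B. Dai, N. Li, and D. Schuurmans. Spectral ghost in representation learning. arXiv:2601.20154, 2026.

P. Diaconis and D. Ylvisaker. Conjugate priors for exponential families. *Annals of Statistics*, 7:269–281, 1979.

A. Hyvärinen, H. Sasaki, and R. E. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.

I. Khemakhem, R. Monti, D. Kingma, and A. Hyvärinen. ICE-BeeM: Identifiable conditional energy-based deep models based on nonlinear ICA. *NeurIPS*, 2020.

D. Klindt, Y. LeCun, and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.

S. Matthes, Z. Han, and H. Shen. Towards a unified framework of contrastive learning for disentangled representations. *NeurIPS*, 2023.

L. Nicollier, E. Meinhardt-Llopis, M. Pic, P. Musé, and G. Facciolo. Beyond Gaussian worlds: Latent geometry matters for JEPAs. arXiv:2609.21656, 2026.

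S. Saengkyongam, E. Rosenfeld, P. Ravikumar, N. Pfister, and J. Peters. Identifying representations for intervention extrapolation. *ICLR*, 2024.

A. van den Oord, Y. Li, and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

R. S. Zimmermann, Y. Sharma, S. Schneider, M. Bethge, and W. Brendel. Contrastive learning inverts the data generating process. *ICML*, 2021.

# Appendix

## A Theory

### A.1 Moment Identities

In this subsection $n$ is finite. Put $\nu=\alpha\bar\alpha$ and $\delta=1-2\alpha$. Then $\delta^2=1-4\nu$, and $\delta=0$ exactly when $n=1$. Define

$$\chi(y,y',y'')=yy'y''-\nu(y+y'+y''+\delta),\qquad \gamma(s,s')=2+\alpha-(1+\alpha)s-\alpha s'-\bar\alpha ss'.$$

Define polynomials $\chi_k$ by $\sum_k\chi_k(y)t^k/k!=e^{(y+\alpha)t}/(\bar\alpha+\alpha e^t)$.

**Lemma A.1.** *Let $P$ be exact at $G$. Choose orthonormal coordinates with $S=\operatorname{diag}(s_i)$, and put $y_i=\bar\alpha/s_i$. The cumulants $p$ of $P$ and $q$ of $Q$ satisfy*

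$$(y_jy_k-\nu)\,q_{ijk}=\bar\alpha\delta\,p_{ijk},\tag{2}$$

$$\chi(y_j,y_k,y_l)\,q_{ijkl}+\alpha\delta\sum_{\rm cyc}I_{ij}I_{kl}\,\gamma(s_i,s_k)=\bar\alpha(1-6\nu)\,p_{ijkl},\tag{3}$$

*where the sum runs over cyclic permutations of $(j,k,l)$. Further, let $u$ be a unit eigenvector of $S$ with eigenvalue $s$. Put $y=\bar\alpha/s$ and $m_k=\mathbb E_Q(u\cdot A)^k$. Then*

$$\chi_k(y)\,m_{k+1}=\sum_{j=0}^k\pi_{kj}(y)\,m_j\qquad(2\le k\le5),\tag{4}$$

*for polynomials $\pi_{kj}$ depending only on $P$, $u$ and $n$.*

*Proof.* Derivatives of order $k\ge1$ of $\log\sum_je^{\theta\cdot A_j}$ are bounded by a constant times $\max_j|A_j|^k$. So we may differentiate (1) five times under the expectation.

Let $x=\theta\cdot a$ and $\mu_k=\mathbb E_P(\theta\cdot A)^k$. The derivative $\Lambda_k=\partial_t^k\Lambda(t\theta,a)|_{t=0}$ is the expected $k$th cumulant of the empirical law of $x,\theta\cdot A_1,\dots,\theta\cdot A_n$. Expanding these cumulants in empirical moments gives, with $\kappa=1-4\alpha+6\alpha^2$,

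$$\begin{aligned}
\Lambda_1&=\alpha x,\qquad \Lambda_2=\nu(x^2+n|\theta|^2),\qquad \Lambda_3=\nu\delta\,(x^3-3x|\theta|^2+n\mu_3),\\
\Lambda_4&=\nu(1-6\nu)(x^4-4x\mu_3+n\mu_4)-3\nu\kappa\big(2x^2|\theta|^2+(n-1)|\theta|^4\big).
\end{aligned}$$

The eigenvalues of $B$ are $\beta_i=\alpha+y_i$. Apply $\partial_j\partial_k$ at zero to component $i$ of (1), and divide by $\bar\alpha$. Terms linear in $a$ have mean zero, which leaves

$$\big(\beta_j\beta_k-\alpha(\beta_j+\beta_k)-\alpha\delta\big)q_{ijk}=\bar\alpha\delta\,p_{ijk}.$$

This is (2). Now apply $\partial_j\partial_k\partial_l$ instead. The coefficient of $p_{ijkl}$ is $-\bar\alpha(1-6\nu)$, and that of $q_{ijkl}$ is

$$\beta_j\beta_k\beta_l-\alpha\sum_{\rm cyc}\beta_k\beta_l-\alpha\delta\sum_{\rm cyc}\beta_j-\alpha(1-6\nu)=\chi(y_j,y_k,y_l).$$

All remaining terms are pairings. The coefficient of $I_{ij}I_{kl}$ is

$$\chi(y_i,y_k,y_k)s_is_k-\bar\alpha\beta_k^2s_k+\alpha\delta(\beta_is_i+2\beta_ks_k)-\bar\alpha(1-6\nu)+\alpha\kappa(s_i+s_k+n-1).$$

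Substituting $y_is_i=y_ks_k=\bar\alpha$ and $\alpha(n-1)=\delta$ turns this into $\alpha\delta\gamma(s_i,s_k)$. This proves (3).

For (4), put $\theta=tu$ and $x=u\cdot a$. The $k$th derivative at zero of $e^{(y+\alpha)tx}\,u\cdot\psi_{tu}(a)$ is a polynomial in $(x,y)$, of degree at most $k+1$ in $x$. By homogeneity, its $x^{k+1}$ term is found by setting all negatives to zero. The function then becomes $\bar\alpha xe^{(y+\alpha)tx}/(\bar\alpha+\alpha e^{tx})$, so this term is $\bar\alpha\chi_k(y)x^{k+1}$. □

**Lemma A.2.** *We have $\chi_k'=k\chi_{k-1}$. The pair $\chi_2,\chi_3$ has no common zero at $\sqrt\nu$, and $\chi_3,\chi_4,\chi_5$ have no common complex zero.*

*Proof.* The generating function gives the derivative formula, as well as

$$\begin{aligned}
\chi_2&=y^2-\nu,\qquad\chi_3=y^3-3\nu y-\nu\delta,\qquad \chi_4=y\chi_3-\nu\,[\,3\chi_2+3\delta y+1-6\nu\,],\\
\chi_5&=y\chi_4-4\nu\chi_3-\nu\,[\,6\delta\chi_2+4(1-6\nu)y+\delta(1-12\nu)\,].
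\end{aligned}$$

Thus $\chi_3(\sqrt\nu)=-\nu(2\sqrt\nu+\delta)<0$. At a common zero of $\chi_3,\chi_4,\chi_5$, both brackets vanish. The second bracket minus $2\delta$ times the first equals $-2y-\delta$, so $y=-\delta/2$. The first bracket then equals $\frac14-6\nu$, so $\nu=\frac1{24}$. But then $\chi_3(-\delta/2)=\delta(8\nu-1)/8\ne0$. □

### A.2 Varying the First Stage

Let $\mathcal H_0$ be the space of symmetric matrices $H$ for which $a^\top Ha$ is affine on the support of $P$. Let $\mathcal R$ be its orthogonal complement among symmetric matrices. Write $\rho_H$ for the residual of $a^\top Ha$ after projection onto the affine functions in $L^2(Q_G)$.

**Lemma A.3.** *For every polynomial $f$ and symmetric $H$,*

$$\frac d{dt}\Big|_{t=0}\mathbb E_{Q_{G-2tH}}f=\mathbb E_{Q_G}[f\rho_H].\tag{5}$$

*The map $\mathcal D(H)=\mathbb E_{Q_G}[AA^\top\rho_H]$ has range $\mathcal R$, and $\mathcal U=\{I-S_G:G\succ0\}$ is an open subset of $\mathcal R$. If $\mathcal R=\{0\}$, then $P$ has $d+1$ support points.*

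*Proof.* The score of the curve is $a^\top Ha$ plus an affine function. It is orthogonal to all affine functions, because total mass and mean are constant along the curve. So it equals $\rho_H$, which gives (5).

Since $\langle H',\mathcal D(H)\rangle=\mathbb E_Q[\rho_{H'}\rho_H]$, the map $\mathcal D$ is self-adjoint with kernel $\mathcal H_0$. Its range is therefore $\mathcal R$. As $P$ and $Q_G$ have equal means, $I-S_G\in\mathcal R$. By (5), the map $G\mapsto I-S_G$ has derivative $\mathcal D/2$. It is thus a submersion into $\mathcal R$, and its image is open.

If $\mathcal R=\{0\}$, all quadratics are affine on the support, and by induction so are all polynomials. Polynomials interpolate arbitrary values on finite sets, so there are at most $d+1$ support points. Nonsingular covariance requires at least $d+1$. □

**Lemma A.4.** *If the third and fourth cumulants of $Q_G$ vanish on a nonempty open set of $G$, then $P$ is Gaussian.*

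*Proof.* On this set, the right side of (5) is $\operatorname{Cov}(f,A^\top HA)$, and $\frac d{dt}S=2SHS$. Hence $\frac d{dt}S^{-1}=-2H$, so the laws $\mathcal N(0,S_G)$ obey the same differentiation rule. If the moments of the two families agree up to order $k$ on the set, differentiation shows that they agree up to order $k+2$. By induction $Q_G$ is Gaussian. So is $P$, because $\log(dP/dQ_G)$ is quadratic. □

**Lemma A.5.** *Let $R$ have maximal rank in $\mathcal R$. Let $u,v$ be unit vectors with $Ru=ru$, $r\ne0$, and $Rv=0$. Then $\mathcal R$ contains no matrix $uv^\top+vu^\top+N$ with $RN=0$.*

*Proof.* Add $t$ times such a matrix to $R$. The invertible block on the range of $R$ is unchanged. Its Schur complement is $tN-t^2vv^\top/r$, which is nonzero for some $t$. This contradicts maximality of the rank. □

### A.3 Infinitely Many Negatives

*Proof of Theorem 4.3.* Let $K_Q$ be the cumulant generating function of $Q$. Equation (1) reads

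$$\nabla K_Q(B\theta)=\nabla K(\theta).\tag{6}$$

Hence $\nabla^2K_Q(B\theta)B=\nabla^2K(\theta)$ is symmetric, and both Hessians commute with $B$ everywhere. So $K$ and $K_Q$ are sums over the eigenspaces of $B$, and both $P$ and $Q$ are product measures.

It follows that $\log(dQ/dP)$ is almost surely a sum of functions of single blocks. Let $A'$ be an independent copy of $A\sim P$. Taking a double difference in blocks $b\ne b'$ gives $(A_b-A_b')^\top G_{bb'}(A_{b'}-A'_{b'})=0$ almost surely. The second moment of this expression is $4\|G_{bb'}\|_F^2$, so $G$ is block diagonal. We may now treat one block and assume $B=\beta I$.

*Part 1.* Since both laws are centered,

$$\mathrm{KL}(Q\|P)+\mathrm{KL}(P\|Q)=\tfrac12(1-1/\beta)\operatorname{tr}G.$$

Thus $\beta\ge1$. If $\beta=1$, then $Q=P$, so $c_G\cdot a-a^\top Ga/2$ is constant on the support.

*Part 2.* Let $U\sim Q$ and $U'\sim P$ be independent. By (6), $\mathbb E[(U-U')e^{\theta\cdot(\beta U+U')}]=0$ for all $\theta$. Uniqueness of Laplace transforms gives

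$$\mathbb E[U-U'\mid\beta U+U']=0.$$

This identity survives a common translation of both laws. We translate so that $dQ/dP\propto e^{-a^\top Ga/2}$.

Suppose that $\beta>1$ and the support is bounded. Test the identity against $w\exp\{w^\top Gw/(2\beta^2-2)\}$ at $w=\beta U+U'$. We obtain

$$\iint(a-a')\cdot(\beta a+a')\,\exp\Big\{\frac{a^\top Ga+2\beta a^\top Ga'+a'^\top Ga'}{2(\beta^2-1)}\Big\}P(da)P(da')=0.$$

The exponential is symmetric in $(a,a')$. Symmetrizing the first factor gives $\frac{\beta-1}2|a-a'|^2$, so the integral is positive, a contradiction.

*Part 3.* We use entire functions, as in the classical proof of Cramér's decomposition theorem. Fix $u$, and let $L(t)=\mathbb E_Pe^{tu\cdot A}$ and $L_Q(t)=\mathbb E_Qe^{tu\cdot A}$. Both are entire. By (6), $(L_Q'/L_Q)(\beta t)=(L'/L)(t)$ as meromorphic functions.

A zero of $L_Q$ of multiplicity $k$ gives the left side a residue $k/\beta$, whereas all residues on the right are integers. For irrational $\beta$, $L_Q$ therefore has no zeros. The Gaussian factor in $dQ/dP$ gives $|L_Q(t)|\le Ce^{C|t|^2}$. By Hadamard's factorization theorem, $L_Q$ is the exponential of a quadratic. As $u$ is arbitrary, $Q$ is Gaussian, and by (6) so is $P$.

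For a bounded instrument, Parts 1 and 2 force $B=I$ and support on a $G$-ellipsoid. The converse was shown in Section 4.1. □

*Proof of Theorem 4.4.* Take $f$ even. Here $G=\beta-1$, so $Q$ has density proportional to $e^{-\beta a^2/2}f(a)$. It suffices to make $Q$ the law of the mean of $\beta$ independent draws from $P$. Then $K_Q'(\eta)=K'(\eta/\beta)$, and so $\theta^*(\eta)=\eta/\beta$.

Let $\xi_1,\dots,\xi_\beta$ be independent standard normals. Their mean $\bar\xi$ is independent of the deviations $\xi_i-\bar\xi$. Hence the mean of $\beta$ draws from $P$ has density proportional to $e^{-\beta a^2/2}\,\mathbb E\prod_if(a+\xi_i-\bar\xi)$. Writing $f(a)=h(\omega a)$, it is enough to solve

$$\Phi(\omega,h):=h-\mathbb E\prod_{i=1}^\beta h\big(\cdot+\omega(\xi_i-\bar\xi)\big)=0.$$

We work in the Banach algebra of real, even, $2\pi$-periodic functions with absolutely summable Fourier coefficients. The $k$th coefficient of the expectation is

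$$\sum_{k_1+\dots+k_\beta=k}\hat h_{k_1}\cdots\hat h_{k_\beta}\exp\Big\{-\frac{\omega^2}2\Big(\sum_ik_i^2-\frac{k^2}\beta\Big)\Big\}.$$

Each $\omega$-derivative of $e^{-\omega^2r}$ is bounded uniformly over $r\ge0$ and over compact sets of $\omega>0$. So $\Phi$ is smooth. Also $\Phi(\omega,1)=0$ for all $\omega$.

We use Theorem 1.7 of Crandall & Rabinowitz (1971). Suppose that $D_h\Phi(\omega_0,1)$ has kernel spanned by $h_1$ and range of codimension one, and that $\partial_\omega D_h\Phi(\omega_0,1)h_1$ lies outside this range. Then $\Phi$ has a continuous curve of zeros $(\omega(t),1+th_1+o(t))$ with $\omega(0)=\omega_0$.

The operator $D_h\Phi(\omega,1)$ multiplies the $k$th coefficient by $1-\beta\exp\{-\omega^2k^2(\beta-1)/(2\beta)\}$. At $\omega_0^2=2\beta\log\beta/(\beta-1)$, this multiplier is $1-\beta^{1-k^2}$. It vanishes for $k=\pm1$, with nonzero $\omega$-derivative, and is bounded away from zero for all other $k$. The hypotheses thus hold with $h_1=\cos$. Small $t\ne0$ give the required functions. □

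### A.4 Completing the Proof of Theorem 4.1

**The dichotomy.** For each $\theta$, the left side of (1) is real-analytic in $G$ on the connected cone of positive definite matrices. If (1) fails at one $G$, then some component of it at some $\theta$ is a nonzero analytic function that vanishes at every exact $G$. If $n=\infty$ and $K$ is not finite everywhere, no $G$ is exact.

**Gaussian instruments with $2\le n<\infty$.** Here $S=(I+G)^{-1}$ has eigenvalues $s\in(0,1)$, and all fourth cumulants vanish. Equation (3) with equal indices would give $\gamma(s,s)=0$. But $\gamma(s,s)=(1-s)(2+\alpha+\bar\alpha s)>0$.

It remains to prove necessity. Assume that $P$ is exact at every $G$ and has more than $d+1$ support points. By Lemma A.3, $\mathcal R\ne\{0\}$. We show that $n\in\{1,\infty\}$ and that $P$ is Gaussian. Matrices of maximal rank are open and dense in $\mathcal R$, so they can be found in $\mathcal U$.

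**Case 1: $n=\infty$.** Choose $R=I-S\in\mathcal U$ of maximal rank. After a slight rescaling of $R$, every eigenvalue of $S$ other than $1$ is irrational. By Theorem 4.3 and its proof, $P$ is Gaussian on the range of $R$, and $Q$ is a product over the eigenspaces.

Suppose that $R$ is singular. Take $u,v$ as in Lemma A.5, and put $J=uv^\top+vu^\top$. Independence gives $\mathcal D(J)=2(u^\top Su)J$, so $J\in\mathcal R$. This contradicts that lemma. Hence $R$ is invertible and $P$ is Gaussian.

**Case 2: $n<\infty$ and $\mathcal R$ is spanned by $I$.** Now $S_G=sI$, where $s$ ranges over an open interval. Restrict to a subinterval on which $\chi_2,\dots,\chi_5$ do not vanish at $y=\bar\alpha/s$. For a fixed unit vector $u$, (4) expresses $m_3,\dots,m_6$ as rational functions of $s$.

Choose $u$ to maximize $\delta\,\mathbb E_P(u\cdot A)^3$, and put $x=u\cdot A$. By (2) and the Lagrange condition, $\mathbb E_Q[x^2A]=m_3u$. Hence $\rho_{uu^\top}=x^2-s-m_3x/s$. Applying (5) to $x^2$ and $x^k$, the chain rule gives

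$$\Big(m_4-s^2-\frac{m_3^2}s\Big)\frac{dm_k}{ds}=m_{k+2}-sm_k-\frac{m_3m_{k+1}}s\qquad(k=3,4).\tag{7}$$

These are identities of rational functions, so they extend to complex $s$.

Suppose $m_3\not\equiv0$. By (2), $m_3$ has a simple pole where $y=\sqrt\nu$. There $\chi_3\ne0$ by Lemma A.2, so $\chi_4$ has at most a simple zero. By (4), $m_4$ and $m_5$ have poles of order at most one and two, respectively. For $k=3$, the left side of (7) then has a pole of order four, and the right side one of order at most two. This is impossible.

So $m_3\equiv0$. The odd function that $u$ maximizes therefore vanishes identically, and by (2) all $q_{ijk}$ vanish. Consequently (7) holds for every unit vector $u$, and its case $k=3$ gives $m_5\equiv0$.

Next, suppose that $m_4$ has a pole of order $\ell\ge1$ at some complex $s\ne0$. By (4), $\chi_3(y)=0$ there. By (7) with $k=4$, $m_6$ has a pole of order $2\ell+1$. Equation (4) with $k=5$ then forces $\chi_5$ to vanish to order at least $\ell+1\ge2$. So $\chi_3=\chi_4=\chi_5=0$ at this point, contradicting Lemma A.2.

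On the other hand, (3) gives, for a constant $C$,

$$m_4-3s^2=s^3\cdot\frac{C-3\alpha\delta\gamma(s,s)}{\bar\alpha^3-3\nu\bar\alpha s^2-\nu\delta s^3}.$$

The fraction is regular at zero, has no other pole, and tends to zero at infinity. Hence its numerator vanishes identically. Since $\gamma(s,s)$ is nonconstant, $\delta=0$, that is, $n=1$. Also $m_4=3s^2$ in every direction, so $P$ is Gaussian by Lemma A.4.

**Case 3: $n<\infty$ and $\mathcal R$ contains a non-scalar matrix.** Choose a non-scalar $R\in\mathcal U$ of maximal rank, with orthonormal eigenvectors $u_i$ and eigenvalues $r_i$. For $\lambda$ near $1$, the matrix $I-\lambda R$ equals $S_G$ for some $G$. So Lemma A.1 holds with $s_i=1-\lambda r_i$, in a basis that does not depend on $\lambda$.

*Step 1: $n=1$.* Suppose $\delta\ne0$. Label the eigenvalues so that $r_1\ne r_2$ and $r_2\ne0$, and put $\sigma=s_1s_2$. Subtracting (3) for the indices $(2,2,1,1)$ from (3) for $(1,1,2,2)$ gives

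$$(y_2-y_1)(y_1y_2-\nu)\,q_{1122}=\alpha\delta(s_1-s_2),\qquad\text{so}\qquad q_{1122}=\frac{\delta\sigma^2}{\bar\alpha^2(n-\sigma)}.$$

Substituting back into (3), the rational function

$$F(\lambda)=\frac{\sigma^2\,\chi(y_1,y_2,y_2)}{\bar\alpha^2(n-\sigma)}+\alpha\gamma(s_1,s_2)$$

is constant near $1$, and hence constant. As $\lambda\to\infty$, we have $|\sigma|\to\infty$. But $F/\sigma$ tends to $-\alpha^3/\bar\alpha$ if $r_1\ne0$, and to $\alpha\delta/\bar\alpha$ if $r_1=0$. Both limits are nonzero, a contradiction. Thus $n=1$.

*Step 2: $R$ is invertible.* For $n=1$, the equality $y_ky_l=\nu$ means $s_ks_l=1$. Unless $r_k=r_l=0$, this holds for only finitely many $\lambda$, which we avoid. By (2), $q_{ijk}=0$ whenever one of $r_i,r_j,r_k$ is nonzero. Exchanging $i$ and $j$ in (3) and subtracting gives $(y_j-y_i)(y_ky_l-\nu)q_{ijkl}=0$. Together with (3), this shows

$$q_{ijkl}=p_{ijkl}=0\qquad\text{if }r_i\ne r_j\text{ and }(r_k,r_l)\ne(0,0).\tag{8}$$

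The derivation of (8) applies to every $R\in\mathcal U$.

For $r_i\ne r_j$, put $J=u_iu_j^\top+u_ju_i^\top$. Then $\rho_J=2a_ia_j$, and

$$\mathcal D(J)_{kl}=2s_is_jJ_{kl}+2q_{ijkl}.$$

By (8), $\mathcal R$ contains a matrix $J+N$ with $RN=0$. Lemma A.5 shows that $R$ is invertible. Hence $N=0$ and $J\in\mathcal R$.

*Step 3: $P$ is Gaussian.* For small $t$, the matrix $R+tJ$ is invertible and lies in $\mathcal U$. It has eigenvectors $u=u_i\cos\varphi+u_j\sin\varphi$ and $v=u_j\cos\varphi-u_i\sin\varphi$ with distinct eigenvalues, where $\tan2\varphi=2t/(r_i-r_j)$. View $p$ as a symmetric four-linear form. Applying (8) to both $R+tJ$ and $R$ gives

$$0=p(u,u,u,v)=\sin\varphi\cos\varphi\,\big(p_{jjjj}\sin^2\varphi-p_{iiii}\cos^2\varphi\big)$$

for all small $\varphi$. So $p_{iiii}=0$. Any unit eigenvector of $R$ can serve as $u_i$, so polarization and (8) show that all fourth cumulants of $P$ vanish.

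Each $\chi(y_j,y_k,y_l)$ is a nonzero rational function of $\lambda$, since it equals $-\frac14$ at $\lambda=0$. Choose $\lambda$ near $1$ at which none of these functions, and none of the $y_jy_k-\nu$, vanishes. By continuity of eigenvalues, this persists on an open set of $G$. On that set, (2) and (3) show that the third and fourth cumulants of $Q_G$ vanish. By Lemma A.4, $P$ is Gaussian. □
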